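# Cooperating with a Markovian Ad Hoc Teammate as Well as Its Own Copy Would

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for cooperating with a finite-state teammate rely on a list of candidate features, or on its states being easy to explore. Without such help, optimal cooperation takes exponentially long. We show that no such help is needed to do as well as a *copy of the teammate* would. In a symmetric cooperative matrix game repeated for $t$ steps without resets, our algorithm TWIN falls short of this benchmark by $O(NH\log^2(Nt))$ in expected total payoff. Here $N$ bounds the number of states of the unknown stochastic teammate, and $H$ bounds the transient loss of two copies. The bound involves no gap parameter and is optimal up to logarithmic factors even when the features are known. TWIN is also safe with every teammate. Whenever a copy is an optimal partner, it achieves optimal cooperation with polylogarithmic regret. For separate sessions with random roles, in which each play is revealed afterwards, we obtain regret $O(\log|\Pi|)$ for any finite policy class $\Pi$, any finite game and any team size.

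**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Ad hoc teamwork, Conventions, Self-play, Regret analysis

## 1. INTRODUCTION

An ad hoc agent joins a team that was built without it. Stone et al. [16] proposed evaluating such an agent by substituting it for a team member. The most basic case is a team of identical agents, such as one trained by self-play. Its conventions may be arbitrary, and the newcomer has never watched its members play together. How much must the newcomer lose before it does as well as the member it replaced?

Chakraborty and Stone [4] introduced a broad model for such conventions. A *Markovian teammate* acts on finitely many features that are updated after each joint action and may depend on the entire history. Their algorithm LCM receives an ordered list of $n$ candidate features. It comes within $O(\epsilon)$ of the optimal return $U^*$ in $\tilde O(N_Kn^3T^3/\epsilon^7)$ steps, where $T$ is a mixing time and $N_K$ counts the states spanned by the shortest sufficient prefix of the list.

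Two obstacles limit any improvement. Without the list, an $N$-state teammate can withhold cooperation until it hears a password of length $\Omega(N)$. Even with the list, regret against $U^*$ is $\Omega(\sqrt t)$, as a slightly biased coin in the coordination game shows.

Both obstacles disappear when the benchmark is the teammate's own copy. A teammate that works well with itself must utter any password that it requires. Also, if small errors about its randomization can hurt the team, then small changes to a copy's randomization can help the team. TWIN turns these observations into two guarantees for symmetric games with action set $A$:

1. *Replacement.* Suppose that the teammate has at most $N$ states, and that two copies started in any common state earn $\gamma$ per step up to a transient loss $H$. Then TWIN earns at least $\gamma t-O(NH|A|^2\log^2(Nt))$ in expectation. It is told neither the features nor $\gamma$.
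2. *Safety.* With every teammate, TWIN's expected return is at least the security value minus $o(1)$.

When the teammate is a best response to itself, so that $\gamma=U^*$, the first guarantee is optimal cooperation. In terms of the $\epsilon$-return mixing time $T$ of self-play, the sample complexity is $\tilde O(N|A|^2T/\epsilon)$. More generally, TWIN reduces cooperation to predicting the teammate's next action. Our results concern the amount of interaction: planning takes exponential time, and constants are not optimized.

Section 2 fixes the model. Sections 3 and 4 specify and analyze TWIN. Section 5 gives lower bounds, and Section 6 treats larger teams and general games. Sections 7 and 8 discuss earlier and future work.

## 2. BACKGROUND AND CONCEPTS

Two agents repeatedly and simultaneously choose actions from a finite set $A$. They observe both actions and share a known payoff $u(a,b)=u(b,a)\in[0,1]$. The *security value* $SV$ is the maximin value of $u$, and a mixed action attaining it is a *safety policy*.

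A *history* $x$ is a sequence of pairs $(a,b)$, with our action first. Its *mirror* $\bar x$ swaps every pair. A *policy* $\pi$ maps histories to mixed actions. An agent following $\pi$ plays $\pi(x)$ in the teammate's seat and $\pi(\bar x)$ in ours. The *continuation* of $\pi$ after a history $y$ is $\pi^y(x)=\pi(yx)$.

An *$N$-state Markovian teammate* has a state set $S$ of size at most $N$, an initial state, an update map $S\times A^2\to S$, and a mixed action for each state. This is the model of [4], with a state standing for a vector of feature values. We observe no states and know none of these components.

Our benchmark asks what would happen if the teammate were duplicated at some moment, internal state included, and the duplicate took our seat.

**Definition 1.** Let $\gamma\in[0,1]$ and let $H\ge1$ be an integer. A policy $\pi$ is *$(\gamma,H)$-self-compatible* if for every history $y$ there is a function $h$ from histories to $[0,H]$ such that
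$$\mathbb E_{a\sim\pi^y(\bar x),\,b\sim\pi^y(x)}\big[u(a,b)+h(x(a,b))\big]\ge\gamma+h(x)\tag{1}$$
at every $x$ that has positive probability when both seats follow $\pi^y$.

Every Markovian teammate has such parameters. Two copies form a finite Markov chain on the pairs of states reachable from common starts. By the gain-bias equations, (1) holds when $\gamma$ is the least long-run payoff of a recurrent class and $H$ bounds the span of the bias. If the chain is unichain, $\gamma$ is the ordinary self-play payoff. If the teammate has memory $K$, both copies remember the same joint actions after $K$ steps, so all recurrent classes are those of ordinary self-play.

Mixing times also give such parameters. Suppose the expected average payoff over $T$ steps is at least $\gamma$ from every reachable pair. Let $f_n$ be the expected $n$-step sum of $u-\gamma$ from a pair. For $h=\frac1T\sum_{n=0}^{T-1}f_n$, the left side of (1) exceeds the right by $f_T/T\ge0$. This $h$ has span at most $T$, so the teammate is $(\gamma,T)$-self-compatible.

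A *forecaster* is a policy $\xi$ that always has full support. It has *redundancy* $D$ for $\pi$ if, on every history of length $t$, with prefixes $x_s$,
$$\prod_{s=1}^t\pi(b_s\mid x_{s-1})\le \exp(D)\prod_{s=1}^t\xi(b_s\mid x_{s-1}).$$
A single forecaster serves all $N$-state teammates. Take the uniform Bayesian mixture over the $N^{N|A|^2}$ update maps, and use Laplace's add-one rule in each state. That rule comes within a factor $(t+1)^{|A|}$ of the maximum likelihood, so we may take
$$D=N|A|^2\ln N+N|A|\ln(t+1).\tag{2}$$

We compare distributions by the Hellinger distance $d(p,q)=\|\sqrt p-\sqrt q\|_2$. We use the standard facts that $\|p-q\|_1\le2d(p,q)$, that $d^2\le\mathrm{KL}\le\chi^2$, and that $d^2$ is subadditive over products. The following two lemmas are also of a standard kind, and are proved in the Appendix.

**Lemma 2.1.** *If $\xi$ has redundancy $D$ for the teammate $\pi$, then however we play, with probability at least $1-1/t$,*
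$$\sum_{s=0}^{t-1}d^2(\pi(x_s),\xi(x_s))\le D+2\ln t .$$

**Lemma 2.2.** *Let $P,P'$ be laws on the leaves of a finite tree, with one-step distributions $P_x,P'_x$. Suppose that $\sum_xd^2(P_x,P'_x)\le\eta^2\le1$ along the path to each leaf in a set $E$. Then $|P(E)-P'(E)|\le\eta$.*

## 3. TWIN

### 3.1 High level idea

TWIN takes $\xi,D,H$ and $t\ge2$ as inputs. It divides the interaction into *episodes*, each with a target payoff $g$. The teammate is never reset. At the start of an episode, TWIN begins to act as a fresh duplicate of the teammate that $\xi$ predicts.

The predicted play is then symmetric. An error in our imitation is therefore about as likely as the mirrored error in our forecast, and Lemma 2.1 limits forecast errors.

Imitation alone leaves a loss of first order in the forecast error, which could add up to order $\sqrt t$. This loss is governed by the variance in value caused by the teammate's randomization. By symmetry, our own randomization causes the same variance on average. TWIN tilts its mixed action slightly toward the better actions, and the profit covers the loss. The agents may drift into different roles, so TWIN starts a new episode once enough variance has accumulated.

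We use the constants
$$w=64H,\quad W=128w,\quad\theta=\frac{2^{-21}}W,\quad\lambda=\frac\theta{16},\quad c=\frac1\lambda+4H,\quad\kappa=\frac H{2c},\quad\eta=2^{-9}.$$
Thus $w,W,c$ are absolute multiples of $H$, and $\kappa<2^{-20}$ is an absolute constant.

### 3.2 Action selection

Consider an episode that starts after history $y$, with target $g\le1$ and maximum length $L\ge1$. In this section $\xi$ and $\pi$ stand for $\xi^y$ and $\pi^y$, and $x$ is the history within the episode.

Put $F(x)=0$ when $|x|=L$. For shorter $x$, work backward. Let $p=\xi(\bar x)$ and $q=\xi(x)$, and define
$$Q(a,b)=u(a,b)-g+F(x(a,b)),$$
extended bilinearly. Then put
$$\mu=Q(p,q),\qquad r_1(a)=Q(a,q)-\mu,\qquad r_2(b)=Q(p,b)-\mu,$$
$$v_1=\mathbb E_p\,r_1^2,\qquad v_2=\mathbb E_q\,r_2^2,\qquad v=v_1+v_2,\qquad G=\mu+\lambda v,$$
$$F(x)=\min\{H,\max\{0,G\}\},\qquad\delta=\max\{0,-G\}.$$
All these quantities depend on $x$. We call $\delta$ the *deficit*.

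**Algorithm 1: EPISODE$(g,L)$**

1. At $x$, draw an action from $\rho(a)=p(a)(1+\theta r_1(a))$.
2. After each step, stop if one of the following holds, and give the episode the first label that applies. Sums run over the nodes at which this episode has played.
   - *Failed:* $\sum\delta\ge16H$.
   - *Rich:* $\theta\sum v\ge W$.
   - *Full:* $L$ steps have been played.

The entries of $Q$ lie in an interval of length $H+1\le2H$ and are at least $-1$. Hence $|r_i|\le2H$, $v_i\le H^2$ and $\delta\le1$, and $\rho$ is a distribution. In every episode,
$$\sum\delta\le17H,\qquad\theta\sum v\le2W,\qquad\sum d^2(\rho,p)\le\theta^2\sum v_1\le2^{-20}.\tag{3}$$

Since $u$ is symmetric, backward induction shows that the matrix $Q$ at $\bar x$ is the transpose of that at $x$. So mirroring preserves $F,\delta,v$, the stopping rule and the labels, and it exchanges $v_1$ with $v_2$.

**Lemma 3.1.** *At any node, let $p',q'$ be mixed actions, with $e_1=d^2(p',p)$ and $e_2=d^2(q',q)$. Then*
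$$Q(p',q')\le G+c(e_1+e_2),\tag{4}$$
$$Q(\rho,q')\ge F(x)+\theta v_1/2-\theta v/8-\delta-ce_2.\tag{5}$$

*Proof.* By bilinearity,
$$Q(p',q')=\mu+(p'-p)\cdot r_1+(q'-q)\cdot r_2+Q(p'-p,q'-q).$$
Write $q'-q=2\sqrt q(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2$. Cauchy–Schwarz gives
$$|(q'-q)\cdot r_2|\le2\sqrt{v_2e_2}+2He_2\le\lambda v_2+(1/\lambda+2H)e_2,$$
and likewise for $r_1$. Subtracting a constant from $Q$ does not change the last term of the expansion. Its absolute value is therefore at most $H\|p'-p\|_1\|q'-q\|_1\le2H(e_1+e_2)$. This proves (4).

For $p'=\rho$ we have $(\rho-p)\cdot r_1=\theta v_1$ and $\|\rho-p\|_1\le\theta\sqrt{v_1}$. The last term now has absolute value at most
$$2H\theta\sqrt{v_1e_2}\le\theta v_1/2+2\theta H^2e_2\le\theta v_1/2+2He_2 .$$
Thus $Q(\rho,q')\ge\mu+\theta v_1/2-\lambda v-ce_2$. Finally, $\mu=G-\lambda v\ge F(x)-\delta-\lambda v$ and $2\lambda=\theta/8$. ∎

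### 3.3 Analysis of an episode

Condition on the past. We compare three laws of the episode, all stopped by the rule in Algorithm 1.

| Law | Our seat | Teammate's seat |
|---|---|---|
| $P$ (actual play) | $\rho$ | $\pi(x)$ |
| $\hat P$ (predicted copies) | $\xi(\bar x)$ | $\xi(x)$ |
| $P^*$ (true copies) | $\pi(\bar x)$ | $\pi(x)$ |

Let $e(x)=d^2(\pi(x),\xi(x))$. Let $Z$ be the event $\sum e(x)>\kappa$, on which we call the episode *surprising*. Its mirror $\bar Z$ is the event $\sum e(\bar x)>\kappa$. By (3) and Lemma 2.2,
$$|P(E)-\hat P(E)|\le\eta\quad\text{for every }E\subseteq Z^c.\tag{6}$$
In particular, the total variation distance between $P$ and $\hat P$ is at most $P(Z)+\eta$.

Let $Y=\sum(\theta v_1/2-\theta v/8)$, the net profit of tilting in (5).

**Lemma 3.2.** *For every teammate, the variable*
$$X=Y-16w\,\mathbf 1_{\rm rich}+2W\,\mathbf 1_Z+w/2$$
*satisfies $\mathbb E_PX\ge0$ and $|X|\le3W$.*

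*Proof.* The law $\hat P$ is invariant under mirroring, so $\hat{\mathbb E}\sum v_1=\frac12\hat{\mathbb E}\sum v$. Hence
$$\hat{\mathbb E}Y=\frac\theta8\hat{\mathbb E}\sum v\ge\frac W8\hat P(\text{rich})=16w\,\hat P(\text{rich}).$$
By (3), $Y-16w\mathbf 1_{\rm rich}$ lies in $[-3W/8,3W/4]$, which gives the bound on $|X|$. Passing from $\hat P$ to $P$ lowers its mean by at most $2W(P(Z)+\eta)$, and $2W\eta=w/2$. ∎

The next lemma says that a target which true copies would meet seldom fails, unless the teammate surprises the forecaster.

**Lemma 3.3.** *If the teammate is $(\gamma,H)$-self-compatible and $g\le\gamma$, then $P(\text{failed})\le\frac14+2P(Z)$.*

*Proof.* Take $h$ from Definition 1. Put $\phi=(h-F)_+\in[0,H]$ and $\bar e(x)=e(x)+e(\bar x)$. Let $x$ be a node reachable under $P^*$, and let $x'$ be its random successor. By (1) and (4),
$$\mathbb E^*[h(x')-F(x')]=\mathbb E^*[u-g+h(x')]-Q(\pi(\bar x),\pi(x))\ge h(x)-G-c\bar e(x).$$
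Checking the cases $G<0$, $0\le G\le H$ and $G>H$ shows that $(h(x)-G)_+=\phi(x)+\delta$. Jensen's inequality then gives
$$\mathbb E^*\phi(x')\ge\phi(x)+\delta-c\bar e(x).$$

Sum this inequality over the episode, stopping early just before any node that would raise $\sum\bar e$ above $2\kappa$. The expected deficit up to that time is at most $H+2c\kappa=2H$. On the event $E=\{\text{failed}\}\setminus(Z\cup\bar Z)$ there is no early stop, and the deficit is at least $16H$. So $P^*(E)\le1/8$.

The laws $P$ and $P^*$ differ only in our seat. Along any path in $E$,
$$\sum d^2(\rho,\pi(\bar x))\le2\sum d^2(\rho,p)+2\sum e(\bar x)\le2(2^{-20}+\kappa)\le\eta^2 .$$
Lemma 2.2 gives $P(E)\le1/8+\eta$. By mirror invariance and two uses of (6),
$$P(\bar Z\setminus Z)\le\hat P(\bar Z)+\eta=\hat P(Z)+\eta\le P(Z)+2\eta .$$
Adding the probabilities of $E$, $\bar Z\setminus Z$ and $Z$ proves the lemma. ∎

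## 4. REMOVING DEPENDENCE ON THE TARGET

TWIN does not know $\gamma$, so it searches for a target from above. Put
$$z=(D+2\ln t)/\kappa,\qquad m=\lceil4z+18\ln t\rceil .$$

**Algorithm 2: TARGET-SEARCH**

Start with $\beta=1$ and *scale* $i=1$. Repeat the following *phase* until time $t$.

1. Set $g=\beta-2^{-i}$. Run EPISODE$(g,L)$ repeatedly, where $L$ is the smaller of $6w2^i$ and the number of steps left.
2. As soon as the failed episodes of this phase outnumber its other episodes by $m$, *reject*: set $\beta\leftarrow g$ and end the phase.
3. As soon as $m$ episodes of this phase are full, *accept*: set $i\leftarrow i+1$ and end the phase.

Write $\mathrm{Reg}(n)=\gamma n-\sum_{s\le n}u(a_s,b_s)$, and put
$$R_0=(21\log_2t+6)mw+2Wz+c(D+2\ln t)+4W,\qquad B=R_0+17W\sqrt{t\ln t}.$$

**Lemma 4.1.** *Suppose that $\pi$ is $(\gamma,H)$-self-compatible and that $\xi$ has redundancy $D$ for it. Under Algorithm 2, $\mathbb E\,\mathrm{Reg}(\nu)\le R_0+10W$ for every stopping time $\nu\le t$. Also, with probability at least $1-4/t$, $\mathrm{Reg}(n)\le B$ for all $n\le t$.*

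*Proof. Step 1: attainable targets are not rejected.* Consider a phase with $g\le\gamma$. For each of its episodes let
$$\zeta=2\cdot\mathbf 1_{\rm failed}-1-4\cdot\mathbf 1_Z\in[-5,1].$$
By Lemma 3.3, its conditional mean is at most $-1/2$. By Hoeffding's lemma, the conditional mean of $\exp(\zeta/9)$ is at most 1. The maximal inequality for nonnegative supermartingales shows that the partial sums of $\zeta$ reach $18\ln t$ with probability at most $t^{-2}$.

On the event of Lemma 2.1, at most $z$ episodes are surprising. A rejection then forces $\sum\zeta\ge m-4z\ge18\ln t$. There are at most $t$ phases. So with probability at least $1-2/t$, the bound of Lemma 2.1 holds and no phase with $g\le\gamma$ is rejected. Call this the *good event*. On it, $\beta\ge\gamma$ throughout.

*Step 2: the search is cheap.* Assume the good event. Give an episode of length $\tau$ the *charge*
$$(\gamma-g)\tau+w-16w\,\mathbf 1_{\rm rich}.$$
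At scale $i$ we have $\gamma-g\le2^{-i}$, so $(\gamma-g)\tau\le6w$.

An initial part of a phase with $r$ rich episodes has at most $m$ full episodes and at most $r+2m$ failed ones. Its total charge is at most $7w(2r+3m)-16wr\le21mw$. A rejected phase has $g>\gamma$, so its charge is at most $w(2r+3m)-16wr\le3mw$.

Suppose a phase is accepted at scale $i$, with $\Gamma=\beta-\gamma$, and play continues afterwards. Each of its $m$ full episodes has $(\gamma-g)\tau=6w-6w2^i\Gamma$. Its charge is therefore at most $21mw-6mw2^i\Gamma$. At scale $i+1$ there are at most $2^{i+1}\Gamma$ rejections, of total charge at most $6mw2^i\Gamma$. The terms in $\Gamma$ cancel.

Scale 1 has at most two rejections. Each scale has at most one phase that is accepted or unfinished. At most $\log_2t$ scales are begun. Hence every initial run of episodes has total charge at most $(21\log_2t+6)mw$.

*Step 3: from charges to regret.* At each step let $\psi=Q(a,b)-Q(\rho,\pi(x))$, in the notation of Section 3. This is a martingale difference with $|\psi|\le2H$. Over any initial segment of an episode, $F$ telescopes, so (3) and (5) give
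$$\sum(u-g)\ge Y-18H-c\sum e+\sum\psi,\tag{7}$$
with $Y$ summed over that segment. Since $18H\le w/2$, the regret of a complete episode is at most
$$\text{charge}-X+2W\mathbf 1_Z+c\sum e-\sum\psi .$$

Let $k(n)$ count the episodes begun in the first $n$ steps, and put
$$M_n=\sum_{k\le k(n)}X_k+\sum_{s\le n}\psi_s,$$
where each $X_k$ refers to the complete episode. On the good event, (7) bounds the regret so far in episode $k(n)$ by $W+c\sum e-\sum\psi$, because $6w+W/4+18H\le W$. Apply Step 2 to the earlier episodes and use $|X_{k(n)}|\le3W$. On the good event we obtain
$$\mathrm{Reg}(n)\le R_0-M_n\quad\text{for all }n\le t.$$

Whether $k\le k(\nu)$ is known when episode $k$ begins, so Lemma 3.2 gives $\mathbb EM_\nu\ge0$. We always have $\mathrm{Reg}(\nu)+M_\nu\le5Wt$, and the good event fails with probability at most $2/t$. This proves the first claim.

By the maximal form of Azuma's inequality, each of the two sums in $M_n$ ever falls below $-8.5W\sqrt{t\ln t}$ with probability at most $1/t$. This proves the second claim. ∎

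### Achieving safety

TWIN is Algorithm 2 with one more rule. If at some time $n$ the total payoff is below $n\cdot SV-B$, it plays a safety policy from then on. We can now state the main result.

**Theorem 4.2.** *There is an absolute constant $C$ such that, with $R=CH(D+\ln t)\ln t$, TWIN satisfies the following for every $n\le t$.*

*(a) If the teammate is $(\gamma,H)$-self-compatible and $\xi$ has redundancy $D$ for it, the expected total payoff of the first $n$ steps is at least $\gamma n-R$.*

*(b) With every teammate, it is at least $n\cdot SV-R-CH\sqrt{t\ln t}$.*

*Proof.* We have $R_0=O(H(D+\ln t)\ln t)$. Let $\nu$ be the earlier of $n$ and the switching time. At time $\nu$ the total payoff is at least $\nu\cdot SV-B-1$. Each later step earns at least $SV$ in expectation. This gives (b).

For (a), Lemma 4.1 bounds $\mathbb E\,\mathrm{Reg}(\nu)$. If $\gamma\le SV$, later steps add no expected regret. If $\gamma>SV$, a switch implies $\mathrm{Reg}(\nu)>B$. That has probability at most $4/t$, so it adds at most 4. ∎

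Substituting (2) gives the result for Markovian teammates.

**Corollary 4.3.** *Given only $u,N,H$ and $t$, TWIN has $\mathbb E\,\mathrm{Reg}(t)\le O(NH|A|^2\ln^2(Nt))$ with every $(\gamma,H)$-self-compatible $N$-state Markovian teammate.*

Suppose two copies form a unichain with payoff $U$ and $\epsilon$-return mixing time $T$. Taking $\gamma=\max\{0,U-\epsilon\}$ and $H=T$ gives expected return $U-2\epsilon$ within $\tilde O(N|A|^2T/\epsilon)$ steps.

As in [4], the size of the teammate need not be known when $\epsilon$ is given. Run TWIN on horizons $2,4,8,\dots$, each time with the largest $N$ (or 1 if there is none) whose bound is at most $\epsilon$ times the horizon. Continuations inherit both hypotheses of the corollary. The regret at time $t$ is therefore $O(\epsilon t)+\tilde O(NH|A|^2/\epsilon)$ for the true $N$.

## 5. LOWER BOUNDS

Both bounds use the coordination game, with $A=\{0,1\}$ and $u(a,b)=\mathbf 1_{a=b}$. The first shows that Corollary 4.3 is tight in $N$ and $H$ up to logarithms, even with known features.

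**Proposition 5.1.** *Let $k,\ell\ge1$, $H=2^\ell$, $N=k(\ell+1)+1$ and $t\ge kH$. There is a family of $(1,H)$-self-compatible $N$-state teammates, all with the same update map, on which every learner has worst-case expected regret at least $kH/16$.*

*Proof.* The teammate passes through $k$ stages and then plays 0 forever. Stage $j$ opens with a test, in which it plays the $j$th of $k$ secret bits. A match ends the stage. After a mismatch, it tosses fair coins until there have been $\ell$ consecutive matches, which ends the stage.

Two copies started in a common state stay in a common state and pass every test. They toss coins for fewer than $2H$ steps in expectation, and so expect fewer than $H$ mismatches. Thus (1) holds with $\gamma=1$ and $h$ equal to $H$ minus the expected number of future mismatches.

Now draw the secret bits uniformly. Until the stages end, every step is a mismatch with conditional probability $1/2$. A stage lasts at least $H/2$ steps with probability at least $1/4$: its test is missed with probability $1/2$, and $H/2$ tosses contain $\ell$ consecutive matches with probability at most $1/2$. Counting at most $H/2$ steps per stage, the expected regret is at least $\frac12\cdot k\cdot\frac H2\cdot\frac14$. ∎

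The second bound shows that $\gamma$ cannot be replaced by $U^*$. It also explains why Definition 1 duplicates the teammate's *current* state. A copy that has sat in our seat from the beginning is too strong a benchmark.

**Proposition 5.2.** *There is a family of teammates with $2\ell+2$ states such that, after any history, playing $x\mapsto\pi(\bar x)$ causes at most $\ell+1$ further mismatches. Yet for $t\le2^{\ell-1}$, every learner expects at least $t/8$ mismatches with some member of the family.*

*Proof.* A teammate has a secret bit and a password of $\ell$ bits. It tosses fair coins until the actions first differ. It then becomes the *speaker* if its own action was the secret bit, and the *listener* otherwise. It regards its partner as having the other role.

In either role it counts the speaker's progress through the password, returning to zero after a wrong bit. A speaker plays the next password bit, and a listener tosses fair coins. Once the password is complete, it plays 0 forever. The states after $x$ and after $\bar x$ have opposite roles and equal counts, which proves the first claim.

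Run a learner against a fair coin for $t$ steps, and draw the secrets uniformly and independently of this run. With probability at least $1/2$, the secret bit does not make the teammate the speaker. With probability at least $1-t2^{-\ell}\ge1/2$, the password does not occur among the learner's actions. Given the run, these events are independent. When both occur, the true teammate would have tossed coins throughout. So at each step it tosses a coin with probability at least $1/4$. ∎

## 6. LARGER TEAMS AND GENERAL GAMES

When play is divided into separate sessions, a similar principle holds in much richer games. Fix a known finite extensive-form game with perfect recall and at least two roles. It may have chance moves and private information. A policy now specifies a behavior strategy for every role.

In each session, roles are dealt uniformly at random. All teammates independently follow an unknown $\pi$ from a finite class $\Pi$. Afterwards the complete play $\omega$ is revealed, including the deal, the chance moves and all actions. We receive a known payoff $r(\omega)\in[0,1]$, which need not be shared. Let $P[\alpha,\pi]$ be the law of $\omega$ when we follow $\alpha$, and let $V(\alpha,\pi)$ be our expected payoff.

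**Lemma 6.1.** *Let $\alpha,\beta$ be independent draws from any distribution on $\Pi$. For any family of laws $\hat P[\alpha]$,*
$$\mathbb E[V(\beta,\beta)-V(\alpha,\beta)]\le90\,\mathbb E\,d^2(P[\alpha,\beta],\hat P[\alpha]).$$

*Proof.* The probability of a play is a product of one factor for chance and one for each agent. If two disjoint groups of agents each choose between two policies, the four resulting laws have the form $P_{ij}(\omega)=k(\omega)f_i(\omega)g_j(\omega)$. They satisfy:

- (i) $d(P_{00},P_{11})=d(P_{01},P_{10})$;
- (ii) $d^2(P_{00},P_{10})+d^2(P_{01},P_{11})\le2d^2(P_{00},P_{11})$;
- (iii) $P_{00}+P_{11}-P_{01}-P_{10}\le(\sqrt{P_{00}}-\sqrt{P_{11}})^2$ pointwise.

The first two are the cut-and-paste and Pythagorean properties of [3]. Since $d^2(P,P')=2-2\sum\sqrt{PP'}$, (i) follows from $P_{00}P_{11}=P_{01}P_{10}$, and (ii) from $g_0+g_1\ge2\sqrt{g_0g_1}$. For (iii), use $P_{01}+P_{10}\ge2\sqrt{P_{00}P_{11}}$.

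Let $\sigma$ be a third independent draw. For random laws put $\bar d=(\mathbb E\,d^2)^{1/2}$, which obeys the triangle inequality. Let $\iota=\bar d(P[\alpha,\beta],P[\alpha,\sigma])$. Write $P[\alpha,\sigma;\beta]$ for the law when we follow $\alpha$, the first teammate follows $\sigma$, and any others follow $\beta$. By (ii),
$$\bar d(P[\alpha,\beta;\beta],P[\alpha,\sigma;\beta])\le\sqrt2\,\iota.\tag{8}$$
Exchange our role with the first teammate's, which is a bijection on plays, and interchange the names $\alpha$ and $\sigma$. This turns (8) into
$$\bar d(P[\beta,\sigma;\beta],P[\alpha,\sigma;\beta])\le\sqrt2\,\iota .$$
By (i) and the triangle inequality,
$$\bar d(P[\alpha,\sigma;\beta],P[\beta,\beta;\beta])=\bar d(P[\alpha,\beta;\beta],P[\beta,\sigma;\beta])\le2\sqrt2\,\iota .$$
With (8), this gives $\bar d(P[\alpha,\beta],P[\beta,\beta])\le3\sqrt2\,\iota$. Hence $\bar d(P[\beta,\beta],P[\sigma,\sigma])\le(6\sqrt2+1)\iota$.

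Now apply (iii) with us as one group and all teammates as the other, each choosing between $\beta$ and $\sigma$. Multiplying by $r$, summing and taking expectations yields
$$2\,\mathbb E[V(\beta,\beta)-V(\alpha,\beta)]\le(6\sqrt2+1)^2\iota^2\le90\iota^2 .$$
Given $\alpha$, the vectors $\sqrt{P[\alpha,\beta]}$ and $\sqrt{P[\alpha,\sigma]}$ are independent and identically distributed. Therefore $\iota^2\le2\,\mathbb E\,d^2(P[\alpha,\beta],\hat P[\alpha])$. ∎

**Theorem 6.2.** *There is a strategy whose expected total payoff over $K$ sessions is at least $K\,V(\pi,\pi)-90\ln|\Pi|$, for every $\pi\in\Pi$ and every $K$.*

*Proof.* We use the estimation-to-decisions scheme of [7]. Maintain the Bayesian posterior on $\Pi$ from a uniform prior, and let $\hat P[\alpha]$ be the posterior mean of $P[\alpha,\cdot]$. Consider the matrix game on $\Pi\times\Pi$ in which we choose $\alpha$ and lose
$$V(\beta,\beta)-V(\alpha,\beta)-90\,d^2(P[\alpha,\beta],\hat P[\alpha]).$$
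By Lemma 6.1 and the minimax theorem, some distribution over $\alpha$ has expected loss at most zero against every $\beta$. Draw the session's policy from it.

The session's expected regret is then at most $90\,\mathbb E\,\mathrm{KL}(P[\alpha,\pi]\,\|\,\hat P[\alpha])$. This expected divergence equals the expected increase in the log posterior of $\pi$. The log posterior starts at $-\ln|\Pi|$ and never exceeds zero. ∎

The bound does not depend on the length of the game or the size of the team, and its order is optimal. Let chance announce one of $k$ contexts uniformly, let two agents be paid for matching bits, and let $\Pi$ contain all $2^k$ conventions. Against a random convention, each new context costs $1/2$, so the regret tends to at least $\frac12\log_2|\Pi|$.

## 7. RELATED WORK

The closest work is that of Chakraborty and Stone [4], which supplies our teammate model and the pairing of a targeted guarantee with safety. Regret of order $\sqrt t$ is known for a given list of state representations [13], and for opponents of unknown bounded memory [14]. These results compete with $U^*$ for every teammate in their classes, and they need no symmetry. Our benchmark can be lower than $U^*$, which Proposition 5.2 shows is unavoidable without features. Where the benchmarks agree, Corollary 4.3 removes the list and makes the regret polylogarithmic.

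Password constructions for unknown automata are classical; see Fortnow and Whang [6]. Positive results restrict the automaton, through its cover time [8] or through reachability and distinguishability parameters [15]. Those algorithms are computationally efficient, unlike ours, but their parameters can be exponential in $N$. Loftin and Oliehoek [12] prove impossibility results for general adaptive partners.

Lerer and Peysakhovich [10] and Loftin et al. [11] learn conventions from records of a population's own play. We use no such records. Copycat strategies exploit symmetry to match an opponent's payoff, in matrix games [5] and in Markov games [1]. That guarantee is automatic when payoffs are shared, and it says nothing about what two copies of the teammate would earn.

Several tools are borrowed. Variance bonuses and span truncation in optimistic planning appear in [2] and [9]. The rectangle properties of Hellinger distance come from communication complexity [3]. Measuring estimation error in that distance, and the minimax step of Theorem 6.2, follow Foster et al. [7]. To our knowledge, it is new to use the symmetry between seats to bound regret against an unknown teammate's self-play payoff linearly in the squared forecast error.

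## 8. CONCLUSION AND FUTURE WORK

An agent that can predict a teammate can also stand in for that teammate's copy. For Markovian teammates in a fixed symmetric game, the total cost is $\tilde O(NH)$, with no feature list and no resets, and this order is optimal in the coordination game. With sessions, the cost is $O(\log|\Pi|)$ for teams of any size.

Two questions remain open here. One is which classes of teammates admit a computationally efficient version of TWIN. The other is whether the guarantee without resets extends to larger teams, whose members may be in different states when an episode begins.

## APPENDIX

**Proof of Lemma 2.1.** Let $e_s=d^2(\pi(x_{s-1}),\xi(x_{s-1}))$. Given the past, $\sqrt{\xi(b_s\mid x_{s-1})/\pi(b_s\mid x_{s-1})}$ has mean $1-e_s/2$, which is positive because $\xi$ has full support. Hence
$$\prod_{s=1}^t\frac{\sqrt{\xi(b_s\mid x_{s-1})/\pi(b_s\mid x_{s-1})}}{1-e_s/2}$$
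has mean 1. It is at least $\exp(-D/2+\sum_se_s/2)$. By Markov's inequality, it exceeds $t$ with probability at most $1/t$. ∎

**Proof of Lemma 2.2.** Define a third law $P''$. It uses $P'_x$ at those nodes $x$ where the sum of squared distances from the root through $x$ is at most $\eta^2$, and it uses $P_x$ elsewhere. Then $P''(E)=P'(E)$, and $\sum_xd^2(P_x,P''_x)\le\eta^2$ along every path.

We claim that whenever such path sums are at most $s\le1$, the affinity $\sum\sqrt{PP''}$ is at least $1-s/2$. Use induction on the depth. If the root contributes $e$, each subtree has affinity at least $1-(s-e)/2$. The whole tree then has affinity at least $(1-e/2)(1-(s-e)/2)\ge1-s/2$.

Thus $d(P,P'')\le\eta$, and $|P(E)-P'(E)|\le\frac12\|P-P''\|_1\le\eta$. ∎
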